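\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Monotonicity of policy iteration for HJI equations]{A short proof of monotonicity of policy iteration for Hamilton-Jacobi-Isaacs equations with control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the monotone convergence theorems of Kundu and Kunisch for bilevel policy iteration for Hamilton-Jacobi-Isaacs (HJI) equations with convex control constraints. As in their work, the iterates and the limits of the inner loops are assumed to be classical solutions, and the closed loops of the inner iteration are assumed to tend to the origin. One integral identity then handles both loops, and stability of the limiting worst-case systems is not needed. For second-order equations we also assume uniform integrability. This holds if the trajectories stay in a bounded set, as the original proof tacitly supposes, and an example shows that it cannot be omitted.
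\end{abstract}
\maketitle

\section{Introduction}

Dynamic programming produces feedback laws from the solution of a Hamilton-Jacobi equation. In $\cH_\infty$ control the feedback has to withstand a disturbance acting as an opposing player, and the relevant equation is the Hamilton-Jacobi-Isaacs (HJI) equation \cite{V92}. For linear-quadratic problems it reduces to a Riccati equation. For nonlinear dynamics or constrained controls one can use bilevel policy iteration, which replaces it by a doubly indexed family of linear equations. An inner loop improves the disturbance against a frozen control, and an outer loop improves the control.

Policy iteration for one player is due to Howard \cite{H60}, and early continuous-time versions are \cite{LL67,SL79}. Its monotonicity follows by combining the optimality of the update with a linear comparison principle. Concise forms of this argument for diffusions are given in \cite{IRZ21} on bounded domains and in \cite{WZ26} for discounted problems. The nested iteration for games goes back to Hoffman and Karp \cite{HK66}. For finite-dimensional max-min equations it is analyzed in \cite{BMZ09} by a discrete maximum principle. In nonlinear $\cH_\infty$ control, the inner loop appears in \cite{V92} and the bilevel scheme in \cite{BM98}. Input saturation is treated in \cite{ALH06} by means of a non-quadratic cost and storage functions. Kundu and Kunisch impose convex constraints exactly by a projection, in \cite{KK20} for one player and in \cite{KK26} for two. The main results of \cite{KK26}, Theorems 2.1, 2.2, 3.1 and 3.2, state that the inner iterates increase and that their limits decrease, for deterministic and for stochastic systems. Each is proved by a separate computation with quadratic forms.

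In this article, all four theorems are obtained from one identity, applied to three test functions: zero, the preceding inner iterate, and the limit of the preceding inner loop. The identity itself is not new. It is the usual verification formula, whose discrete form is the performance difference lemma of \cite{KL02}. The treatment of the inner loop is Howard's, and the use of a storage function as an upper bound is taken from \cite{V92,ALH06}.

What simplifies the nested argument is the choice of the functions to be compared. Instead of comparing the limits of two successive inner loops, we compare the old limit with each \emph{finite} iterate of the new loop. The outer step then takes place on the trajectories already used for the inner step. It requires no comparison principle for a nonlinear equation and no identification of an inner limit with the available storage. It also dispenses with the stability of the limiting worst-case systems, which is assumed in \cite[Theorems 2.2 and 3.2]{KK26}. The projection and the noise enter only through the statement that the updates optimize the Hamiltonian, so the computations of \cite{KK26} disappear.

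We keep the other hypotheses of \cite{KK26}: the iterates and the inner limits are classical solutions on $\R^d$, and the closed loops of the inner iteration tend to the origin. The stochastic theorems need a correction. Their proof in \cite{KK26} uses bounds on the closure of a bounded domain along entire trajectories, and thus supposes that the trajectories remain there. Without a condition of this kind the statements are false. We prove them under the weaker condition of uniform integrability. The numbering of our four theorems matches that of \cite{KK26}.

Section 2 treats deterministic systems and Section 3 stochastic systems. Section 4 contains two explicit examples, which concern the hypothesis that we drop and the one that we add.

\section{Nonlinear $\cH_\infty$ policy iteration for deterministic systems}

The control $u$ minimizes and the disturbance $w$ maximizes the cost
\begin{equation}\label{cost}
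\cJ(u,w;x)=\int_0^\infty\big(\ell(y)+\|u\|_R^2-\gamma^2\|w\|_P^2\big)\,dt
\end{equation}
subject to
\begin{equation}\label{ode}
\dot y=f(y)+g(y)u+h(y)w,\qquad y(0)=x\in\R^d .
\end{equation}
Here $\gamma>0$ is fixed, $R$ and $P$ are symmetric positive definite matrices, and $\|u\|_R^2=u^tRu$. The maps $f,g,h$ are Lipschitz continuous, $g$ and $h$ are bounded, and $f(0)=0$. The function $\ell$ is continuous, vanishes at $0$ and is positive elsewhere. Controls take values in a closed convex set $U\subset\R^m$ containing $0$, and disturbances belong to $\cW=L^2(\R_+;\R^q)$. Initial states are taken from a domain $\Omega\subset\R^d$ containing $0$.

For $V\in C^1(\R^d)$ define the following functions of the state:
\begin{gather*}
H[V](u,w)=\nabla V^t(f+gu+hw)+\ell+\|u\|_R^2-\gamma^2\|w\|_P^2,\\
u_V=\cP_U\big(-\tfrac12R^{-1}g^t\nabla V\big),\qquad
w_V=\tfrac1{2\gamma^2}P^{-1}h^t\nabla V ,
\end{gather*}
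where $\cP_U$ is the projection onto $U$ for the norm $\|\cdot\|_R$. Note that $H[0]$ is the running cost. Up to terms independent of $u$ and $w$, the Hamiltonian $H[V](u,w)$ equals $\|u+\frac12R^{-1}g^t\nabla V\|_R^2-\gamma^2\|w-w_V\|_P^2$. Hence
\begin{equation}\label{saddle}
H[V](u_V,w)\le H[V](u,w)\le H[V](u,w_V)\qquad\text{for all }u\in U,\ w\in\R^q,
\end{equation}
and the HJI equation $\min_{u\in U}\max_{w}H[V](u,w)=0$ reads
\begin{equation}\label{hji}
H[V](u_V,w_V)=0 .
\end{equation}
In this notation the iteration of \cite{KK26} is Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Bilevel policy iteration}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a continuous stabilizing feedback $u^{(0)}:\R^d\to U$.
\FOR{$i=0,1,\dots$}
\STATE Set $w^{(i,0)}=0$.
\FOR{$j=0,1,\dots$}
\STATE Find $V^{(i,j)}$ such that
\begin{equation}\label{ghji}
H[V^{(i,j)}](u^{(i)},w^{(i,j)})=0,\qquad V^{(i,j)}(0)=0 .
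\end{equation}
\STATE Set $w^{(i,j+1)}=w_V$ with $V=V^{(i,j)}$.
\ENDFOR
\STATE Set $u^{(i+1)}=u_V$ with $V=V^{(i,\infty)}:=\lim_{j\to\infty}V^{(i,j)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass1}
For finite $j$, the iterates $V^{(i,j)}$ belong to $C^1(\R^d)$ and satisfy \eqref{ghji} on $\R^d$.
\end{assumption}

We also put $w^{(i,\infty)}=w_V$ with $V=V^{(i,\infty)}$. Then \eqref{ghji} with $j=\infty$ is the nonlinear equation that the inner loop is meant to solve.

\begin{definition}
The \emph{closed loop} $(i,j)$ is the system \eqref{ode} with $u=u^{(i)}(y)$ and $w=w^{(i,j)}(y)$. It is \emph{attractive} if for every $x\in\Omega$ it has a solution on $[0,\infty)$ with $y(t)\to0$ as $t\to\infty$.
\end{definition}

This is implied by asymptotic stability on $\Omega$, the hypothesis used in \cite{KK26}. The worst-case cost of the feedback $u^{(i)}$ is
\begin{equation}\label{worst}
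V^{(i)}(x)=\sup_{w\in\cW}\cJ(u^{(i)},w;x).
\end{equation}
As in \cite{KK26}, this definition presupposes that the trajectories in question extend to $[0,\infty)$. If they are not unique, the supremum runs over all of them.

\begin{lemma}\label{identity}
Let $V,\Phi\in C^1(\R^d)$ vanish at $0$, and let $u,w$ be continuous feedbacks with $H[V](u,w)=0$ on $\R^d$. If a trajectory $y$ of these feedbacks starts at $x$ and tends to $0$, then
\begin{equation}\label{id}
V(x)-\Phi(x)=\lim_{T\to\infty}\int_0^T H[\Phi](u,w)\big(y(t)\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Along $y$ we have $\frac{d}{dt}(\Phi-V)(y)=H[\Phi](u,w)-H[V](u,w)=H[\Phi](u,w)$. Integrate over $[0,T]$ and use $(\Phi-V)(y(T))\to0$.
\end{proof}

We begin with the inner loop.

\begin{theorem}\label{inner}
Let Assumption \ref{ass1} hold, fix $i$, and suppose that the closed loop $(i,j)$ is attractive for every finite $j$. Then
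\[
0\le V^{(i,j)}\le V^{(i,j+1)}\le V^{(i)}\quad\text{on }\Omega,
\]
and $V^{(i,j)}>0$ on $\Omega\setminus\{0\}$.
\end{theorem}

\begin{proof}
Fix $x\in\Omega$ and apply Lemma \ref{identity} to $V=V^{(i,j)}$ along the closed loop $(i,j)$.

For $j\ge1$ take $\Phi=V^{(i,j-1)}$. By \eqref{saddle} and \eqref{ghji},
\[
H[\Phi](u^{(i)},w^{(i,j)})\ge H[\Phi](u^{(i)},w^{(i,j-1)})=0,
\]
so that $V^{(i,j)}(x)\ge V^{(i,j-1)}(x)$.

Now take $\Phi=0$. Then \eqref{id} says that $V^{(i,j)}(x)$ is the limit of the cost accumulated on $[0,T]$. For $j=0$ the running cost is at least $\ell(y)$, which gives positivity. For any $j$, the disturbance equal to $w^{(i,j)}(y(t))$ up to time $T$ and to zero afterwards belongs to $\cW$, and its running cost after $T$ is nonnegative. Thus the cost accumulated on $[0,T]$ is at most $V^{(i)}(x)$, and so is its limit.
\end{proof}

The same trajectories serve for the outer loop.

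\begin{theorem}\label{outer}
Let $V^{(i,\infty)}\in C^1(\R^d)$ satisfy \eqref{ghji} with $j=\infty$ on $\R^d$. If the hypotheses of Theorem \ref{inner} hold at level $i+1$, then
\[
0\le V^{(i+1,\infty)}\le V^{(i,\infty)}\quad\text{on }\Omega .
\]
The second inequality also holds if, instead, $V^{(i+1,\infty)}\in C^1(\R^d)$ satisfies \eqref{ghji} on $\R^d$ and the closed loop $(i+1,\infty)$ is attractive.
\end{theorem}

\begin{proof}
Take $\Phi=V^{(i,\infty)}$. By \eqref{saddle} and \eqref{ghji}, for every $w\in\R^q$,
\begin{equation}\label{storage}
H[\Phi](u^{(i+1)},w)\le H[\Phi](u^{(i)},w)\le H[\Phi](u^{(i)},w^{(i,\infty)})=0 .
\end{equation}
Hence Lemma \ref{identity} gives $V^{(i+1,j)}\le V^{(i,\infty)}$ on $\Omega$ whenever the closed loop $(i+1,j)$ is attractive. For the first assertion let $j\to\infty$ and use Theorem \ref{inner}. For the second take $j=\infty$.
\end{proof}

\begin{remark}
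The two assertions together contain \cite[Theorem 2.2]{KK26}, where the lower bound is likewise drawn from the theorem on the inner loop. The first assertion assumes nothing about the closed loops with $j=\infty$, and it shows that the limit $V^{(i+1,\infty)}$ is finite on $\Omega$.
\end{remark}

This completes the proof of the deterministic theorems. We add the passage to the limit, which is described in \cite[Remarks 5 and 7]{KK26}. The argument is adapted from \cite[Proposition 2]{KK20}.

\begin{corollary}\label{limit}
\textup{(a)} Under the hypotheses of Theorem \ref{inner}, suppose that $V^{(i,\infty)}$ is finite on $\Omega$ and that $\{\nabla V^{(i,j)}\}_j$ is equicontinuous in $\Omega$. Then $V^{(i,\infty)}\in C^1(\Omega)$, and in $\Omega$ we have $w^{(i,j)}\to w^{(i,\infty)}$ and \eqref{ghji} with $j=\infty$.

\textup{(b)} If the hypotheses of Theorems \ref{inner} and \ref{outer} hold for all $i$, then $V^{(i,\infty)}$ decreases on $\Omega$ to some $\bar V\ge0$. If moreover $\{\nabla V^{(i,\infty)}\}_i$ is equicontinuous in $\Omega$, then $\bar V\in C^1(\Omega)$, and in $\Omega$ we have $u^{(i)}\to u_{\bar V}$ and \eqref{hji} with $V=\bar V$.
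\end{corollary}

\begin{proof}
In both cases we have a sequence $V_n$ with equicontinuous gradients which, by monotonicity, converges pointwise to a finite limit $V$. Given $x\in\Omega$ and $\epsilon>0$, there is $\delta>0$ such that
\[
|V_n(x+\xi)-V_n(x)-\nabla V_n(x)^t\xi|\le\epsilon|\xi|\qquad\text{for all $n$ and }|\xi|\le\delta .
\]
Taking for $\xi$ the coordinate vectors of length $\delta$ shows that $\nabla V_n(x)$ is a Cauchy sequence. Letting $n\to\infty$ in the inequality identifies its limit as $\nabla V(x)$, and $\nabla V$ is continuous by equicontinuity. The feedbacks and the Hamiltonian depend continuously on the gradient, so we may pass to the limit in \eqref{ghji}.
\end{proof}

Finally, \eqref{storage} contains the Lyapunov inequality for the updated control.

\begin{lemma}\label{lyap}
Let the hypotheses of Theorem \ref{inner} hold, and let $V^{(i,\infty)}\in C^1(\R^d)$ satisfy \eqref{ghji} with $j=\infty$ on $\R^d$. Then the origin is asymptotically stable for $\dot y=f+gu^{(i+1)}$. It is globally so if $V^{(i,\infty)}$ is radially unbounded.
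\end{lemma}

\begin{proof}
The function $\Phi=V^{(i,\infty)}$ is positive definite on $\Omega$ by Theorem \ref{inner}. In particular $\nabla\Phi(0)=0$ and $u^{(i+1)}(0)=0$. With $w=0$, \eqref{storage} gives $\nabla\Phi^t(f+gu^{(i+1)})\le-\ell$. If $\Phi$ is radially unbounded, it has a global minimum, and this inequality forces $\ell=0$ at every minimum point. So $\Phi$ is then positive definite on $\R^d$. Both claims follow by Lyapunov's direct method.
\end{proof}

\begin{remark}\label{scope}
Lemma 1 of \cite{KK26} asserts stabilization on all of $\Omega$ from the same inequality. We claim this only for radially unbounded $V^{(i,\infty)}$. Also, whether $\bar V$ is the value of the game is a uniqueness question for \eqref{hji}. It is referred to the literature in \cite{KK20}, and we do not address it. Neither point enters Theorems \ref{inner} and \ref{outer}.
\end{remark}

\section{$\cH_\infty$ policy iteration for stochastic systems}

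Now the state obeys
\begin{equation}\label{sde}
dy=\big(f(y)+g(y)u+h(y)w\big)\,dt+\big(g_1(y)+g_2(y)w\big)\,dW,\qquad y(0)=x,
\end{equation}
where $W$ is a $k$-dimensional Wiener process and $g_2w=\sum_{l=1}^qw_lg_2^l$. The maps $g_1,g_2^l:\R^d\to\R^{d\times k}$ are bounded and Lipschitz continuous, and $g_1(0)=0$. Solutions are understood in the strong sense. The cost is the expectation of \eqref{cost}, and $\cW$ consists of the adapted processes with $\E\int_0^\infty|w|^2dt<\infty$. With these changes $V^{(i)}$ is again defined by \eqref{worst}.

For $V\in C^2(\R^d)$ we add the term $\frac12\Tr[(g_1+g_2w)^t\nabla^2V(g_1+g_2w)]$ to $H[V](u,w)$. The terms of $H[V]$ that contain $u$ are unchanged. Those that contain $w$ are $b_V^tw-\frac12w^tM_Vw$, where
\[
(b_V)_l=(h^t\nabla V)_l+\Tr[(g_2^l)^t\nabla^2Vg_1],\qquad
(M_V)_{lr}=2\gamma^2P_{lr}-\Tr[(g_2^l)^t\nabla^2Vg_2^r].
\]
If $M_V$ is positive definite, then \eqref{saddle} holds with the same $u_V$ and with $w_V=M_V^{-1}b_V$. With this $H$ and this $w_V$, Algorithm \ref{alg} is Algorithm 2 of \cite{KK26}. As there, positivity of $M_V$ is part of the equation: a \emph{solution} of \eqref{ghji} now means a solution $V\in C^2(\R^d)$ on $\R^d$ with $M_V>0$.

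\begin{assumption}\label{ass2}
For finite $j$, the iterates $V^{(i,j)}$ are solutions of \eqref{ghji} in this sense.
\end{assumption}

\begin{definition}
For a solution $y$ of \eqref{sde} on $[0,\infty)$, let $\tau_n=n\wedge\inf\{t:|y(t)|\ge n\}$. A function $\Phi$ is \emph{uniformly integrable along $y$} if the sequence $\Phi(y(\tau_n))$ is uniformly integrable. The closed loop $(i,j)$ is \emph{attractive for} a collection of functions if, for every $x\in\Omega$, it has a solution $y$ on $[0,\infty)$ which tends to $0$ almost surely and along which these functions are uniformly integrable.
\end{definition}

\begin{remark}
Almost sure convergence is part of asymptotic stability in probability, as assumed in \cite{KK26}. Uniform integrability holds if $\E\sup_t|\Phi(y(t))|<\infty$. In particular, it holds for every continuous $\Phi$ if the trajectories remain in a bounded set, which is the situation in the proof of \cite[Theorem 3.1]{KK26}.
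\end{remark}

Only Lemma \ref{identity} needs a new proof.

\begin{lemma}\label{sidentity}
Let $V,\Phi\in C^2(\R^d)$ vanish at $0$, and let $u,w$ be continuous feedbacks with $H[V](u,w)=0$ on $\R^d$. Let a trajectory $y$ of these feedbacks start at $x$ and tend to $0$ almost surely. If $V$ and $\Phi$ are uniformly integrable along $y$, then
\[
V(x)-\Phi(x)=\lim_{n\to\infty}\E\int_0^{\tau_n}H[\Phi](u,w)\big(y(t)\big)\,dt .
\]
\end{lemma}

\begin{proof}
The drift of $(\Phi-V)(y)$ is $H[\Phi](u,w)-H[V](u,w)=H[\Phi](u,w)$. Up to time $\tau_n$ all integrands in It\^o's formula are bounded, so
\[
\E(\Phi-V)(y(\tau_n))-(\Phi-V)(x)=\E\int_0^{\tau_n}H[\Phi](u,w)\big(y(t)\big)\,dt .
\]
Since $\tau_n\to\infty$, we have $(\Phi-V)(y(\tau_n))\to0$ almost surely. By uniform integrability the first term tends to $0$.
\end{proof}

\begin{theorem}\label{sinner}
Let Assumption \ref{ass2} hold and fix $i$. Suppose that, for every finite $j$, the closed loop $(i,j)$ is attractive for $V^{(i,j)}$ and, if $j\ge1$, $V^{(i,j-1)}$. Then $0\le V^{(i,j)}\le V^{(i,j+1)}\le V^{(i)}$ on $\Omega$, and $V^{(i,j)}>0$ on $\Omega\setminus\{0\}$.
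\end{theorem}

\begin{proof}
The proof of Theorem \ref{inner} applies with Lemma \ref{sidentity} in place of Lemma \ref{identity} and $\E\int_0^{\tau_n}$ in place of $\int_0^T$. The disturbance cut off at $\tau_n$ is adapted, bounded, and zero after time $n$, so it belongs to $\cW$.
\end{proof}

\begin{theorem}\label{souter}
Let $V^{(i,\infty)}$ be a solution of \eqref{ghji} with $j=\infty$. Suppose that the hypotheses of Theorem \ref{sinner} hold at level $i+1$, and that $V^{(i,\infty)}$ is uniformly integrable along the trajectories occurring there. Then $0\le V^{(i+1,\infty)}\le V^{(i,\infty)}$ on $\Omega$. The second inequality also holds if, instead, $V^{(i+1,\infty)}$ is a solution of \eqref{ghji} and the closed loop $(i+1,\infty)$ is attractive for $V^{(i+1,\infty)}$ and $V^{(i,\infty)}$.
\end{theorem}

\begin{proof}
Inequality \eqref{storage} rests only on \eqref{saddle} and \eqref{ghji}, so it remains valid. By Lemma \ref{sidentity}, $V^{(i+1,j)}\le V^{(i,\infty)}$ on $\Omega$ for all finite $j$ in the first case, and for $j=\infty$ in the second. In the first case let $j\to\infty$ and use Theorem \ref{sinner}.
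\end{proof}

\begin{remark}
Corollary \ref{limit} carries over under the hypotheses of Theorems \ref{sinner} and \ref{souter}, provided that the Hessians are equicontinuous as well and that the limit $V$ satisfies $M_V>0$ in $\Omega$. Indeed, applying its proof to the functions and then to their first derivatives gives convergence of gradients and Hessians. The feedbacks and $H$ depend continuously on these as long as $M_V>0$.

Lemma \ref{lyap} also carries over, with stability understood in probability. By \eqref{storage}, the generator $\cL$ of the undisturbed system with feedback $u^{(i+1)}$ satisfies $\cL V^{(i,\infty)}\le-\ell$, while $\cL V^{(i,\infty)}\ge0$ at any minimum point. It remains to use the stochastic Lyapunov theorem \cite[Chapter 5]{K12}. This states that a $C^2$ function $\Phi$ which is positive definite near the equilibrium $0$, with $\cL\Phi$ negative definite there, yields asymptotic stability in probability. The stability is global if both properties hold on $\R^d$ and $\Phi$ is radially unbounded. The restrictions in Remark \ref{scope} apply here too.
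\end{remark}

\section{Examples}

In both examples the state is scalar, $\Omega=(-1,1)$, $R=P=\gamma=1$ and $u^{(0)}=0$.

\subsection{Example 1: worst-case systems that are not attractive}
Consider
\[
\dot y=-y+u+w,\qquad \ell(y)=y^2,\qquad U=[0,\infty).
\]
On each half-line the iterates have the form
\[
u^{(i)}=-\kappa x,\qquad w^{(i,j)}=p_jx,\qquad V^{(i,j)}=p_{j+1}x^2,
\]
with $\kappa\ge0$ and $p_0=0$. In particular $V^{(i,j)}\in C^1(\R)$. Equation \eqref{ghji} says that $p_{j+1}$ is the Newton step from $p_j$ for the convex polynomial $p^2-2(1+\kappa)p+1+\kappa^2$. Thus $p_j$ increases strictly to its smaller root $1+\kappa-\sqrt{2\kappa}>0$. Every closed loop $\dot y=-(1+\kappa-p_j)y$ is therefore attractive, and the first assertion of Theorem \ref{outer} applies at every level.

For $x<0$ the root becomes the next value of $\kappa$, and the coefficients of $V^{(i,\infty)}$ are $1,\,2-\sqrt2,\dots$, decreasing to $1/2$. For $x>0$ the constraint keeps $\kappa=0$. There $V^{(i,\infty)}=x^2$, and the closed loop $(i,\infty)$ is $\dot y=0$. So the stability hypothesis of \cite[Theorem 2.2]{KK26} fails for every $i$.

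\subsection{Example 2: failure without uniform integrability}
Let $g=h=g_2=0$ and $U=\{0\}$, and consider
\[
dy=-y\,dt+\frac{y}{\sqrt{1+y^2}}\,dW,\qquad \ell(y)=2y^2-\frac{y^2}{1+y^2}.
\]
All feedbacks in the algorithm vanish, and $M_V=2$. Every equation \eqref{ghji} is $\cL V=-\ell$, $V(0)=0$, where
\[
\cL V=-xV'+\frac{x^2}{2(1+x^2)}V''.
\]
One solution is $x^2$. It is a radially unbounded Lyapunov function, so all closed loops are globally asymptotically stable in probability. Since $\ell(y)\ge y^2$, It\^o's formula gives $\E y(T)^2\le e^{-T}x^2$, and hence $V^{(i)}(x)=x^2$.

Now let $s(x)=\int_0^{|x|}r^2e^{r^2}dr$. Then
\[
s'(x)=x|x|e^{x^2},\qquad s''(x)=2|x|(1+x^2)e^{x^2},
\]
so $s\in C^2(\R)$ and $\cL s=0$. Thus $x^2+s$ is a second positive definite, radially unbounded solution. The choices
\[
V^{(0,0)}=x^2+s,\qquad V^{(0,j)}=x^2\quad(j\ge1),\qquad V^{(i,j)}=x^2+s\quad(i\ge1,\ j\ge0)
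\]
form a run of the algorithm that meets all stated hypotheses of \cite[Theorems 3.1 and 3.2]{KK26}. Yet for $x\neq0$,
\[
V^{(0,0)}>V^{(0,1)}=V^{(0)}\qquad\text{and}\qquad V^{(1,\infty)}>V^{(0,\infty)} .
\]
Uniform integrability therefore cannot be deleted from Theorems \ref{sinner} and \ref{souter}.

\section*{Concluding remarks}

The monotonicity of both loops follows from the saddle point inequality \eqref{saddle} and the identity \eqref{id}, evaluated on the closed loops that the algorithm produces at finite steps. Regularity of the iterates and of the inner limits, and attractivity of these closed loops, remain hypotheses, as they are in \cite{KK26}. In the stochastic case uniform integrability has to be added to them. Deriving these properties from the problem data is a separate question, which we have not treated.

\end{document}
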